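\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}

\DeclareMathOperator{\const}{const}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\newcommand{\eqdef}{\stackrel{\mathrm{def}}{=}}
\newcommand{\R}{\mathbb R}
\newcommand{\BB}{\mathbb B}
\newcommand{\Sph}{\mathbb S}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{Isoperimetric problem for diffusely reflecting bodies\\ and the ball as a shape of least aerodynamic resistance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A body, not necessarily convex or connected, flies through a rarefied gas and slowly tumbles. Its surface re-emits the particles by the cosine law, and a particle may hit it any number of times. The mean resistance depends on one parameter $\beta$, the relative speed of re-emission. We prove in every dimension that for small $\beta$, that is, in fast flight, the ball is the only body of least resistance among all bodies of given volume. We also find the exact threshold for local optimality. In space, the ball is optimal among all bodies that differ from it by a set of small volume if $\beta<9/4$, and it is not if $\beta>9/4$. The first range contains every speed of flight of a body that has the temperature of the gas. Both results follow from an asymptotically sharp inequality between the recoil of the particles and the mean shadow of the body.
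\end{abstract}

\section{Introduction}\label{sec1}

{\bf 1.1.} \ Which body of given volume meets the least resistance in a rarefied medium, if its orientation keeps changing? Lokutsievskiy and Plakhov \cite{LP} answered this question for planar convex bodies, elastic reflections, and an arbitrary law of slow oscillations. A convex body is hit by each particle at most once. Its mean resistance is therefore an anisotropic perimeter, and one arrives at an isoperimetric problem for a quasi-Finsler metric. When all orientations are equally likely, the answer is a disc.

Without convexity, one part of the body screens another and particles are reflected many times. It is then no longer clear that the isoperimetric answer survives. We study this question in all dimensions, for uniformly distributed orientations.
\vspace{2mm}

{\bf 1.2.} \ Two laws of interaction have been treated before. For elastic reflections the answer does not survive: Plakhov showed that microscopic hollows reduce the mean resistance of a disc by about $1.2\%$, and that of a ball by about $3\%$ \cite{P04,book}. For particles that stick to the body, the mean resistance is the mean area of its shadow. Karasev, Petrunin and Plakhov \cite{KPP} recently proved that the ball minimizes the mean shadow among all sets of given volume, and Abas \cite{Abas} proved a stability estimate for their inequality.

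The standard law in the dynamics of rarefied gases is a third one, diffuse reflection. A particle that hits the wall forgets its velocity and leaves in a random direction, distributed by Knudsen's cosine law. The drag of a slowly moving ball under this law was found by Epstein \cite{Ep}. For convex bodies the mean drag is proportional to the surface area, so the ball is the best of them. For other bodies the drag is determined by a random walk on the boundary. It is not monotone under inclusion, and it feels details of the boundary on arbitrarily small scales. We know of no earlier isoperimetric theorem for it.
\vspace{2mm}

{\bf 1.3.} \ Let us describe the model. In the frame of the body, the gas has a velocity distribution $F(\xi)\,d\xi$ and drifts in the direction $e$. The particles do not interact. They leave the wall with mean speed $c_w$, independently of the direction. A particle that arrives with velocity $\xi=|\xi|v$ and finally departs in the direction $v^+$ transmits, on average, the momentum $\xi-c_w\mathbb Ev^+$. After averaging over the orientations of the body, only the component of $\mathbb Ev^+$ along $v$ remains. Hence the mean drag is proportional to the integral of $1-\beta\,v\cdot\mathbb Ev^+$ over all lines that meet the body, where
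\begin{equation}\label{beta}
\beta=c_w\,\frac{\int (\xi\cdot e)\,F(\xi)\,d\xi}{\int|\xi|\,(\xi\cdot e)\,F(\xi)\,d\xi}.
\end{equation}
In Newton's medium, whose particles are initially at rest, $\beta$ is the ratio of $c_w$ to the speed of the body. The value $\beta=0$ gives the problem of \cite{KPP}. The value $\beta=1$ also describes the pressure of light on a matte white body.

\section{Statement of the problem}\label{sec2}

{\bf 2.1.} \ We work in $\R^d$, $d\ge2$, and put $\alpha=(d-1)/d$. All measures are normalized by the unit ball.
\vspace{2mm}

$\bullet$ \ $\BB$ is the unit ball, $\Sph$ is its boundary, and $\sigma$ is the uniform probability measure on $\Sph$. For functions on $\Sph$, the symbols $\nabla$ and $\Delta$ denote the spherical operators.
\vspace{1mm}

$\bullet$ \ $V$ is the volume and $S$ is the surface area, with $V(\BB)=S(\Sph)=1$.
\vspace{1mm}

$\bullet$ \ $\mu$ is the motion invariant measure on oriented lines $\ell$, and $v$ is the direction of $\ell$. The {\it mean shadow} of a compact set $K$ is $s(K)\eqdef\mu\{\ell:\ell\cap K\ne\emptyset\}$, with $s(\BB)=1$.
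\vspace{1mm}

$\bullet$ \ $L_n$ is the cosine law: the probability measure on $\Sph$ proportional to $(u\cdot n)_+\,d\sigma(u)$. Its mean is $\lambda n$. Here $\lambda=\omega_d/(2\omega_{d-1})$, where $\omega_k$ is the Lebesgue measure of the unit ball in $\R^k$. Thus $\lambda=\pi/4$ for $d=2$, $\lambda=2/3$ for $d=3$, and always $\lambda\le\pi/4$.
\vspace{2mm}

A {\it body} $B$ is the closure of a bounded open set with Lipschitz boundary; $n=n_x$ is its outward normal. Almost every line crosses $\partial B$ transversally at finitely many points. We use two standard formulas of integral geometry:
\begin{align}
\int\ \sum_{x:\ \ell\text{ leaves }B\text{ at }x}f(x,v)\,d\mu(\ell)&=\int_{\partial B}\int f(x,u)\,dL_{n_x}(u)\,dS(x),\label{ig1}\\
\int\Big(\int_\ell f(x,v)\,dx\Big)d\mu(\ell)&=2\lambda\iint f(x,v)\,d\sigma(v)\,dV(x).\label{ig2}
\end{align}
For a convex body $C$, formula \eqref{ig1} gives $s(C)=S(\partial C)$. If a chord $[x,y]$ of $C$ makes the angles $\theta_x,\theta_y$ with the normals at its ends, then
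\begin{equation}\label{ig3}
d\mu=\const\,\cos\theta_x\cos\theta_y\,|x-y|^{1-d}\,dS(x)\,dS(y).
\end{equation}
We also use the following result \cite[Theorem 1.1]{KPP}: every compact set satisfies
\begin{equation}\label{KPP}
s(K)\ge V(K)^\alpha,
\end{equation}
and in the case of equality $K$ is the union of a ball and a null set. In particular, a body with equality is a ball. If $V(K)=1$, we call $\delta=\delta(K)\eqdef s(K)-1\ge0$ the {\it deficit} of $K$.
\vspace{2mm}

{\bf 2.2.} \ A particle comes from infinity along $\ell$. Each time it hits $B$, say at $x$, it takes a new direction with the law $L_{n_x}$. Let $v^+$ be its final direction, with $v^+=0$ if it never leaves. The problem is:
\begin{equation}\label{R}
\text{Minimize}\qquad R_\beta(B)\eqdef\int_{\ell\cap B\ne\emptyset}\big(1-\beta\,v\cdot\mathbb Ev^+\big)\,d\mu(\ell)=s(B)+\beta\,q(B)
\end{equation}
among bodies of given volume, where $\beta\ge0$. We call $q(B)\eqdef-\int v\cdot\mathbb Ev^+\,d\mu$ the {\it recoil}. By scaling we may take $V(B)=1$. For a convex body $q=\lambda^2s$, so that $R_\beta(\BB)=1+\beta\lambda^2$.

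\begin{theorem}\label{t1}
Consider all bodies $B\subset\R^d$ with $V(B)=1$.

(a) There is $\beta_c=\beta_c(d)\in(0,\lambda^{-2}]$ such that the ball is the unique solution of problem \eqref{R} for $\beta<\beta_c$, and is not a solution for $\beta>\beta_c$.

(b) For every $\beta<\lambda^{-2}$ there is $\eps_0>0$ such that $R_\beta(B)\ge R_\beta(\BB)$ whenever $V(B\triangle\BB)\le\eps_0$ or $\delta(B)\le\eps_0$. Equality holds only for balls.

(c) For every $\beta>\lambda^{-2}$ there are bodies with $R_\beta(B)<R_\beta(\BB)$ for which both $V(B\triangle\BB)$ and $\delta(B)$ are arbitrarily small.
\end{theorem}

So the ball ceases to be a local minimizer exactly when the recoil part $\beta\lambda^2$ of its resistance overtakes the impact part. The threshold is $9/4$ in space and $16/\pi^2$ in the plane. No bound is imposed on the diameter, the area or the topology of $B$. Our lower bound for $\beta_c$ comes from a compactness argument and is not explicit; we do not prove that $\beta_c=\lambda^{-2}$.

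Theorem \ref{t1} rests on the following statement, which tells how much recoil can be saved by a small increase of the shadow.

\begin{theorem}\label{t2}
Let $\eta>0$.

(a) There is $M=M(d,\eta)$ such that every body with $V(B)=1$ satisfies
$$
q(B)\ \ge\ \lambda^2\big(1-(1+\eta)\,\delta-M\delta^2\big).
$$

(b) There are bodies with $V(B)=1$, with $V(B\triangle\BB)$ and $\delta>0$ arbitrarily small, and with
$$
q(B)\ \le\ \lambda^2\big(1-(1-\eta)\,\delta\big).
$$
\end{theorem}

{\bf 2.3.} \ The plan is as follows. In Section \ref{sec3} we bound the recoil from below by a geometric functional $\Psi$. The starting point is the variational principle for a reversible walk, used for Knudsen flow since DeMarcus \cite{DM}. The new point is a class of test fields for which the flights between two collisions make a contribution of the right sign. Section \ref{sec4} collects the tools for cutting compact sets. They come from \cite{KPP} and \cite{Abas}, and go back to Almgren \cite{Alm}.

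Section \ref{sec5} contains the main estimate, which is a bound for $\Psi$ in terms of the deficit. The stability theorem of \cite{Abas} bounds the distance from $B$ to a ball by $\const\sqrt\delta$, and inserting this bound would leave an error of order $\sqrt\delta$. We need an error $o(\delta)$. Our estimate is akin to the strong quantitative isoperimetric inequality of Fusco and Julin \cite{FJ}, and its proof follows the pattern of the selection principle of Cicalese and Leonardi \cite{CL}. No regularity theory is available here, so we linearize on the convex hull of the selected set. In Section \ref{sec6} we prove Theorems \ref{t1} and \ref{t2} and apply them to a Maxwellian gas.

\section{A lower bound for the recoil}\label{sec3}

{\bf 3.1.} \ For a smooth function $\varphi$ on $\Sph$ define the convex function
$$
D_\varphi(x)\eqdef\max_{\xi\in\Sph}\big(x\cdot\xi-\varphi(\xi)\big).
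$$
Near a point where the maximum is unique and nondegenerate, $D_\varphi$ is smooth, and $\nabla D_\varphi(x)$ is the maximizing vector $\xi$.

Fix an integer $N\ge2$ and put $\varrho=1/30$. Consider the span of the spherical harmonics of degrees $2,\dots,N$. Let $\mathcal A$ be a closed ball about $0$ in this space, so small that
$$
|a|\le\varrho/2,\qquad \|\nabla^2a+aI\|\le\varrho/2\qquad\text{on }\Sph,\quad\text{for all }a\in\mathcal A.
$$
For $t>\varrho/2$, the function $t+a$ is then the support function of the smooth, positively curved body $\{D_a\le t\}$. Outside this body, $D_a-t$ is the distance to it.

Choose a smooth probability density $\omega$ supported in $[\varrho,2\varrho]$, and define the vector fields
\begin{equation}\label{T}
T_a\eqdef\Big(\int\min\{2(D_a-t)_+,\,1\}\,\omega(t)\,dt\Big)\nabla D_a,\qquad
T_{c,a,r}(x)\eqdef T_a\Big(\frac{x-c}{r}\Big),
\end{equation}
where $c\in\R^d$ and $r>0$. They are smooth in $(x,c,a,r)$, and their length is at most $1$. It is convenient to combine $c$ and $a$ into the function $p(\xi)=c\cdot\xi+a(\xi)$, and to write
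$$
T_p=T_{c,a,1},\qquad X_p=\partial_rT_{c,a,r}\big|_{r=1}.
$$
We denote by $|p|$ a fixed norm on the finite-dimensional space of such functions.

\begin{lemma}\label{l1}
(a) Let $T=T_{c,a,r}$ and $y=x+gv$, where $g>0$ and $v\in\Sph$. Then
\begin{equation}\label{two}
\frac\lambda2\,|T(y)-T(x)|^2\ \le\ \min\{g/r,\,1\}\ v\cdot\big(T(y)-T(x)\big).
\end{equation}
In particular, $v\cdot\partial_vT\ge0$.

(b) $|\nabla T_p(x)|\le\const\,(1+|x-c|)^{-1}$ and $|\nabla X_p(x)|\le\const\,(1+|x-c|)^{-2}$.

(c) For small $p$, for $r$ near $1$ and $x$ near $\Sph$, we have $|T_{c,a,r}|=1$, $X_p=O(|p|)$ and $T_p=\nabla D_p$. Here $D_p(x)$ is smooth in $(x,p)$, and
$$
D_p(x)=|x|-p(x/|x|)+O(|p|^2).
$$
\end{lemma}

\begin{proof}
(a) We may take $c=0$ and $r=1$. Inequality \eqref{two} is preserved under averaging of fields, so it suffices to treat a single value $t\in[\varrho,2\varrho]$ in \eqref{T}. Let $\pi_x$ be the point of $\{D_a\le t\}$ nearest to $x$, and let $\rho_x=\max\{|x-\pi_x|,1/2\}$. The field in question satisfies $x=\pi_x+\rho_xT(x)$.

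The vector $T(x)$ is zero or an outward normal vector at $\pi_x$. Hence $(\pi_y-\pi_x)\cdot(T(y)-T(x))\ge0$, and
$$
(y-x)\cdot\big(T(y)-T(x)\big)\ \ge\ \frac{\rho_x+\rho_y}2\,|T(y)-T(x)|^2+\frac{\rho_y-\rho_x}2\big(|T(y)|^2-|T(x)|^2\big).
$$
The last term is nonnegative, since $\rho_x$ and $|T(x)|$ are nondecreasing functions of $|x-\pi_x|$. Further, $\rho_x+\rho_y\ge1$, and $g\le\rho_x+\rho_y+6\varrho$ because $|\pi_x|,|\pi_y|\le3\varrho$. Therefore $g/(\rho_x+\rho_y)\le\min\{g,6/5\}$. Since $\lambda<5/6$, we obtain \eqref{two}.

(b), (c) Put $z=x-c$. For $|z|\ge2r/3$ the integral in \eqref{T} equals $1$, and $T_{c,a,r}(x)$ is the maximizer of
$$
\xi\ \mapsto\ \frac z{|z|}\cdot\xi-\frac r{|z|}\,a(\xi).
$$
This maximizer is a smooth function of the pair $(z/|z|,\ ra/|z|)$. Differentiation gives (b) and the bound $X_p=O(|p|)$. Finally, $D_a(x-c)=D_p(x)$, and the derivative of a nondegenerate maximum with respect to a parameter is computed at the maximizer. For $p=0$ the maximizer is $x/|x|$.
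\end{proof}

{\bf 3.2.} \ Let $K$ be a compact set of positive volume, and $r_K=V(K)^{1/d}$. For $x\notin K$ let $g_K(x,v)\in(0,\infty]$ be the length of the component of $(x+\R v)\setminus K$ that contains $x$. For $x\in K$ put $g_K=0$. Define the weight $\chi_K\eqdef(1-g_K/r_K)_+$. It vanishes on the lines that miss $K$, and
\begin{equation}\label{chi}
1_K\le\chi_K\le1_{\conv K},\qquad \chi_{K'}\le\chi_K\quad\text{for }K'\subset K.
\end{equation}

\begin{definition}
For a smooth vector field $X$ put
$$
\Psi(K,X)\eqdef\iint\chi_K(x,v)\ v\cdot\partial_vX(x)\,d\sigma(v)\,dV(x),
\qquad
\Psi(K)\eqdef\max_{c\in\R^d,\ a\in\mathcal A}\Psi(K,T_{c,a,r_K}).
$$
\end{definition}

The maximum is positive, and it is attained by Lemma \ref{l1}(b). The functional $\Psi(K)$ is translation invariant and homogeneous of degree $d-1$. The mean of $v\cdot\partial_vX$ over $v$ is $\dv X/d$. Hence, for $C=\conv K$, the divergence theorem and \eqref{chi} give
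\begin{equation}\label{hull}
\Psi(C,X)=\int_{\partial C}X\cdot n\,dS,\qquad
|\Psi(C,X)-\Psi(K,X)|\le V(C\setminus K)\,\sup_C|\nabla X|.
\end{equation}

\begin{lemma}\label{l2}
Every body satisfies $q(B)\ge0$ and $q(B)\ge\lambda^2\big(2\Psi(B)-s(B)\big)$.
\end{lemma}

\begin{proof}
Consider the rays $(x,u)$ leaving $\partial B$, with the measure $dm=dL_{n_x}(u)\,dS(x)$. Let $\mathcal O$ be the set of rays that go to infinity, and $\mathcal I$ the set of those that hit $\partial B$ again, at $y=y(x,u)$. By \eqref{ig1}, $m(\mathcal O)=s(B)$, and the reversal $(x,u)\mapsto(y,-u)$ preserves $m$ on $\mathcal I$.

Let $\phi(x)$ be the expectation of $v^+$ for a particle emitted at $x$. Then $|\phi|\le1$ and
\begin{equation}\label{phi}
\phi(x)=\int\big(1_{\mathcal O}\,u+1_{\mathcal I}\,\phi(y)\big)\,dL_{n_x}(u),\qquad
q(B)=\int_{\mathcal O}u\cdot\phi(x)\,dm.
\end{equation}
On bounded vector functions on $\partial B$ introduce the nonnegative symmetric form
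$$
\mathcal E(\phi,\psi)=\int_{\mathcal O}\phi(x)\cdot\psi(x)\,dm+\frac12\int_{\mathcal I}\big(\phi(y)-\phi(x)\big)\cdot\big(\psi(y)-\psi(x)\big)\,dm.
$$
Multiply the first equation in \eqref{phi} by $\psi(x)$, integrate, and use the reversal. This gives $\mathcal E(\phi,\psi)=\int_{\mathcal O}u\cdot\psi\,dm$. Hence $q(B)=\mathcal E(\phi,\phi)\ge0$. From $\mathcal E(\phi-\psi,\phi-\psi)\ge0$ we get
\begin{equation}\label{var}
q(B)\ \ge\ 2\int_{\mathcal O}u\cdot\psi(x)\,dm-\mathcal E(\psi,\psi).
\end{equation}

Take $\psi=\lambda T$ with $T=T_{c,a,r_B}$. On a line that meets $B$, let $x^-$ and $x^+$ be the first and the last points of $B$. Call the bounded components $(x,y)$ of $\ell\setminus B$ {\it gaps}. Since $|T|\le1$, formulas \eqref{var} and \eqref{ig1} yield
$$
q(B)\ge-\lambda^2s(B)+\lambda\int\Big[v\cdot\big(T(x^+)-T(x^-)\big)-\frac\lambda2\sum_{\rm gaps}|T(y)-T(x)|^2\Big]d\mu.
$$
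The first term in the brackets is the integral of $v\cdot\partial_vT$ over $[x^-,x^+]$. By \eqref{two}, a gap of length $g$ loses at most the fraction $\min\{g/r_B,1\}$ of its share of this integral. So the brackets are at least $\int_\ell\chi_B\,v\cdot\partial_vT\,dx$, and it remains to apply \eqref{ig2}.
\end{proof}

\section{Sets that cannot be improved by cutting}\label{sec4}

Lemmas \ref{l3} and \ref{l4} are versions of the arguments in \cite[\S3]{KPP} and \cite[\S\S3--5]{Abas}. Lemma \ref{l5} is the qualitative form of \cite[Theorem 2]{Abas}, and its proof follows that paper. We include the proofs for completeness.

Call a compact set {\it thick} if all its nonempty relatively open subsets have positive volume. Note that $V$ and $s$ are continuous along decreasing sequences of compact sets.

\begin{lemma}\label{l3}
Let $\Phi$ be a functional on compact sets of positive volume such that

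(i) $\Phi\ge-\const\,V^\alpha$;

(ii) $\Phi(K')\le\Phi(K)$ if $K'\subset K$ and $V(K')=V(K)$;

(iii) $\Phi(K)\le\liminf\Phi(K_j)$ if $K_j$ decreases to $K$ and $V(K)>0$.

\noindent If $\Phi(K_0)<0$, there is a thick set $K\subset K_0$ with $\Phi(K)\le\Phi(K_0)$ such that $\Phi(K')>\Phi(K)$ for every compact $K'\subsetneq K$ of positive volume.
\end{lemma}

\begin{proof}
Consider the compact subsets of $K_0$ on which $\Phi\le\Phi(K_0)$. By (i), their volumes are bounded away from zero. The intersection of a chain of them is the intersection of a decreasing sequence from this chain, so by (iii) it belongs to the family. Zorn's lemma gives a minimal element, which is thick by (ii).
\end{proof}

\begin{definition}
Let $K$ be thick, and let $h$ be the support function of $C=\conv K$. Suppose that a smooth function $\varphi\ge h$ on $\Sph$ equals $h$ at exactly one point $n_0$, and that $Q=\nabla^2\varphi+\varphi I$ is positive definite there. Then the pair
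$$
x_0=\varphi(n_0)\,n_0+\nabla\varphi(n_0),\qquad H_0=\frac{\tr Q^{-1}}{d-1}
$$
is called a {\it contact} of $K$.
\end{definition}

By the mean curvature $H$ of a hypersurface we mean the average of its principal curvatures.

\begin{lemma}\label{l4}
(a) Let $(x_0,H_0)$ be a contact. Then $x_0\in K$, and there are sets $K_t$, $t>0$, cut from $K$ by closed convex sets, with the following properties. As $t\to0$, the sets $K\setminus K_t$ have positive volume and shrink to $x_0$, $s(K_t)\to s(K)$, and
$$
s(K)-s(K_t)\ \ge\ (\alpha H_0-o(1))\,V(K\setminus K_t).
$$

(b) Suppose that $H_0\le H_*(x_0)$ for all contacts, where $H_*$ is a bounded function on $\partial C$. Then $C$ is the sum of a convex set and a ball of radius $\rho_0=((d-1)\sup H_*)^{-1}$; in particular, $\partial C$ is $C^{1,1}$. Let $\Gamma\subset\partial C$ be the set where the Gauss map is differentiable and the Gauss curvature $G$ is positive. Then $\Gamma\subset K$,
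\begin{equation}\label{Gauss}
G\le H^{d-1}\le H_*^{d-1}\ \text{ on }\Gamma,\qquad\text{and}\qquad\int_\Gamma f(n)\,G\,dS=\int_\Sph f\,d\sigma
\end{equation}
for every bounded Borel function $f$.
\end{lemma}

\begin{proof}
(a) Put $D=D_\varphi$; then $D\le0$ on $C$. If $x\in C$ and $x\cdot\xi=\varphi(\xi)$, then $\xi=n_0$, and the function $\varphi(\xi)-x\cdot\xi$ has a minimum at $n_0$. This forces $x=x_0$. Since $h(n_0)$ is attained on $K$, we have $x_0\in K$, and $x_0$ is the only zero of $D$ in $K$.

The maximum defining $D(x_0)$ is unique and has Hessian $-Q$. So $D$ is smooth near $x_0$, $|\nabla D|=1$, and $\nabla^2D(x_0)=Q^{-1}$ on $n_0^\perp$. Set $K_t=K\cap\{D\le-t\}$ and $E=K\setminus K_t$. The set $E$ has positive volume by thickness. The sets $K_t$ increase to $K\setminus\{x_0\}$, so $s(K_t)\to s(K)$.

A line tangent to a level set of $D$ at a point of $E$ meets $K$, and it misses $K_t$ by convexity of $D$. For small $t$ a line has at most one such point. For a fixed direction $v$ these points lie on the hypersurface $\{\partial_vD=0\}$, and their projection to $v^\perp$ has the measure
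$$
\int_{E\cap\{\partial_vD=0\}}\frac{\partial_v^2D}{|\nabla\partial_vD|}\,d\mathcal H^{d-1}.
$$
Integrate over $v$ and use the coarea formula. At each $x\in E$ the function $\partial^2_vD$ is then averaged over $v\perp\nabla D(x)$, so the measure of these lines is $\const\int_E\tr\nabla^2D\,dV$. The example $D=|x|$, $E=\BB$ shows that the constant is $1/d$. It remains to note that $\tr\nabla^2D(x_0)=(d-1)H_0$.

(b) Suppose that $h$ has a second order expansion at $n_0$, and let $Q_0=\nabla^2h+hI\ge0$ there. For each $\tau>0$ there is a contact with $Q=Q_0+\tau I$, at the point of $\partial C$ with normal $n_0$. Letting $\tau\to0$, we get $\tr Q_0^{-1}\le(d-1)H_*$ at this point, and so $Q_0\ge\rho_0I$.

By Alexandrov's theorem this holds for almost all $n_0$. Extend $h$ homogeneously to $\R^d$. The singular part of its Hessian is nonnegative, so $h-\rho_0|\cdot|$ is convex. This is the first claim.

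At a point of $\Gamma$, Legendre duality shows that $h$ has a second order expansion in which $Q_0$ is the inverse of the shape operator. Hence the point lies in $K$, and $H\le H_*$ there. The inequality $G\le H^{d-1}$ is the inequality of means. The last identity is the area formula for the Gauss map, which is Lipschitz and takes almost every value exactly once.
\end{proof}

\begin{lemma}\label{l5}
If $V(K_j)=1$ and $\delta(K_j)\to0$, then $V(K_j\triangle\BB)\to0$ after suitable translations.
\end{lemma}

\begin{proof}
We omit the index $j$. Choose $\tau\to0$ with $\delta/\tau\to0$, and apply Lemma \ref{l3} to $\Phi=s-(1+\tau)V^\alpha$. This gives $K'\subset K$ with $\Phi(K')\le\delta-\tau$. By \eqref{KPP}, $\tau V(K')^\alpha\ge\tau-\delta$, so $V(K')\to1$. By Lemma \ref{l4}(a), all contacts of $K'$ satisfy $H_0\le(1+\tau)V(K')^{-1/d}=1+o(1)$.

Let $C=\conv K'$. By \eqref{Gauss}, $S(\Gamma)\ge1-o(1)$. The lines leaving $C$ through $\Gamma$ meet $K'$ and have the measure $S(\Gamma)$. Therefore
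\begin{equation}\label{leak}
\mu\{\ell:\ \ell\text{ meets }K'\text{ and leaves }C\text{ outside }\Gamma\}=s(K')-S(\Gamma)\to0.
\end{equation}
Put the origin in $C$. By \eqref{Gauss} and \eqref{ig1},
$$
\const\cdot\diam C\le\int h\,d\sigma\le2\int_\Gamma x\cdot n\,dS=\frac2\lambda\int v\cdot x\,d\mu,
$$
where the last integral is over the lines leaving $C$ at a point $x\in\Gamma$. By \eqref{leak}, the lines entering outside $\Gamma$ contribute $o(\diam C)$ to this integral. By symmetry, those entering at a point $y\in\Gamma$ contribute $\frac12\int|x-y|\,d\mu$. This is bounded: use \eqref{ig3} for the chords longer than $1$. Thus $\diam C$ is bounded.

It follows that from each point of $\partial C$ the set $K'$ is seen in a set of directions whose $\sigma$-measure, and hence whose cosine measure, is bounded below. Now \eqref{leak} gives $S(\partial C\setminus\Gamma)\to0$. So $S(\partial C)\to1$, while $V(C)\ge1-o(1)$. By Blaschke's selection theorem and the equality case of the isoperimetric inequality, translates of $C$ converge to $\BB$. The claim follows.
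\end{proof}

\section{The main inequality}\label{sec5}

Let $\Lambda_l=l(l+d-2)/(d-1)$ be the eigenvalue of $-\Delta/(d-1)$ on the spherical harmonics of degree $l$. We have $\Lambda_1=1$, and $\Lambda_l>1$ for $l\ge2$.

\begin{theorem}\label{t3}
Let $\kappa>0$, and choose $N$ in Section \ref{sec3} so that $\Lambda_{N+1}>1+\kappa$. There is $M$ such that every compact set with $V(K)=1$ satisfies
$$
\Psi(K)\ \ge\ 1-\frac\delta\kappa-M\delta^2.
$$
\end{theorem}

\begin{proof}
Suppose that the claim fails for each $M=1,2,\dots$ Put $\Theta(\delta)=\delta/\kappa+M\delta^2$ and
$$
\Phi=V^\alpha\,\Theta\Big(\frac s{V^\alpha}-1\Big)+\Psi-V^\alpha.
$$
This functional takes a negative value. It satisfies the conditions of Lemma \ref{l3}, by \eqref{KPP}, \eqref{chi} and the continuity of the fields in $r$. It is also homogeneous and translation invariant. Let $K$ be the set given by Lemma \ref{l3}, dilated so that $V(K)=1$, and let $C=\conv K$. Then
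\begin{equation}\label{bad}
\delta/\kappa+M\delta^2<1-\Psi(K).
\end{equation}
In particular, $\delta\to0$ as $M\to\infty$. We call $p$ {\it optimal} if $\Psi(K,T_p)=\Psi(K)$.
\vspace{2mm}

{\it Step 1. The inequality at a contact.} Put $k=1/\Theta'(\delta)\in(0,\kappa]$. We claim that for each contact $(x_0,H_0)$ there is an optimal $p$ with
\begin{equation}\label{EL}
H_0\ \le\ 1+\delta+k\Big(1-\frac{\dv T_p(x_0)-|\Psi(K,X_p)|}{d-1}\Big).
\end{equation}
In this step $M$ is fixed and $t\to0$. Take the sets $K_t$ of Lemma \ref{l4}(a). Put $b_t=V(K\setminus K_t)$ and $r_t=(1-b_t)^{1/d}$. Let $T^t=T_{c_t,a_t,r_t}$ be a field at which $\Psi(K_t)$ is attained. The set $K\setminus K_t$ lies outside $\conv K_t$, so $\chi_K-\chi_{K_t}\ge1_{K\setminus K_t}$. Hence
\begin{equation}\label{cut}
\Psi(K_t)\le\Psi(K,T^t)-\frac1d\int_{K\setminus K_t}\dv T^t\,dV.
\end{equation}
Since $\Phi(K_t)>\Phi(K)$, we have $\liminf\Psi(K_t)\ge\Psi(K)>0$. By \eqref{cut} and Lemma \ref{l1}(b), the centres $c_t$ stay bounded, and a subsequence of $(c_t,a_t)$ converges to an optimal $p$.

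Compare $T^t$ with $T_{c_t,a_t,1}$, which competes in the definition of $\Psi(K)$. As $1-r_t\sim b_t/d$, inequality \eqref{cut} gives
$$
\Psi(K)-\Psi(K_t)\ \ge\ \frac{b_t}d\big(\dv T_p(x_0)-|\Psi(K,X_p)|-o(1)\big).
$$
The partial derivatives of $\Phi$ with respect to $s$ and $V^\alpha$ are $\Theta'$ and $\Theta-(1+\delta)\Theta'-1$. Divide the inequality $\Phi(K)-\Phi(K_t)<0$ by $\alpha b_t$ and use Lemma \ref{l4}(a). In the limit,
$$
\Theta'H_0+\frac{\dv T_p(x_0)-|\Psi(K,X_p)|}{d-1}+\Theta-(1+\delta)\Theta'-1\le0.
$$
Since $\Theta\ge0$, this implies \eqref{EL}.
\vspace{2mm}

From now on $M\to\infty$. The symbols $O$ and $o$ are uniform over all contacts and all optimal $p$.
\vspace{2mm}

{\it Step 2. The convex hull tends to the ball.} By Lemma \ref{l1}(b), the integral of $|\nabla X_p|$ over any line is bounded. Hence $|\Psi(K,X_p)|\le\const\,s(K)$ by \eqref{ig2}. Also $\dv T_p\ge0$. So \eqref{EL} bounds $H_0$ by a constant, and Lemma \ref{l4}(b) applies with $\rho_0$ independent of $M$.

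By Lemma \ref{l5} we may assume that $V(K\triangle\BB)\to0$. By \eqref{ig2}, the lines that meet $\BB$ and miss $K$ have measure $o(1)$. Since $s(K)\to1$, so do the lines that meet $K$ and miss $\BB$.

Suppose that for a fixed $\tau>0$ the set $C$ is not contained in $(1+2\tau)\BB$. Then $h\ge1+\tau$ on a spherical cap whose size depends only on $\tau$. By \eqref{Gauss}, the area of $\Gamma\cap\{|x|\ge1+\tau\}$ is bounded below. At each point of this set, the lines that miss $\BB$ have cosine measure bounded below. These lines meet $K$, which is impossible for large $M$ by \eqref{ig1}. Since $V(C)\ge1$, we conclude that $C\to\BB$.

Move the centroid of $C$ to the origin and write $\partial C=\{e^{w(\xi)}\xi:\xi\in\Sph\}$. The functions $w$ are bounded in $C^{1,1}$ and tend to $0$ in $C^1$. Put
$$
\eps=\int(|w|+|\nabla w|)\,d\sigma,\qquad \bar w=\int w\,d\sigma,\qquad \nu=V(C\setminus K).
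$$
We have $\eps>0$, since otherwise $K=C=\BB$ and $\Psi(K)=1$, contrary to \eqref{bad}. Integrals of terms quadratic in $(w,\nabla w)$ are $o(\eps)$. We will use the formulas
$$
V(C)=\int e^{dw}d\sigma,\qquad dS=e^{(d-1)w}\sqrt{1+|\nabla w|^2}\,d\sigma,\qquad n=\frac{\xi-\nabla w}{\sqrt{1+|\nabla w|^2}}.
$$
Together with the centroid condition $\int\xi\,e^{(d+1)w}d\sigma=0$ they give
\begin{equation}\label{lin}
\nu=d\,\bar w+o(\eps),\qquad s(C)=1+\alpha\nu+o(\eps),\qquad\int\xi\,w\,d\sigma=o(\eps).
\end{equation}
In particular, $\nu=O(\eps)$.
\vspace{2mm}

{\it Step 3. The deficit is $o(\eps)$.} The field $T_0$ equals $x/|x|$ for $|x|\ge2/3$. Hence
$$
\Psi(C,T_0)=\int e^{(d-1)w}d\sigma=1+\alpha\nu+o(\eps).
$$
On the other hand,
$$
\Psi(C,T_0)-\Psi(K,T_0)=\int_{C\setminus K}\Big(\int\min\{g_K,1\}\ v\cdot\partial_vT_0\,d\sigma(v)\Big)dV(x).
$$
Fix $\tau\in(0,1/3)$. For $|x|\ge1-\tau$ the inner integral is at most $\dv T_0/d=\alpha/|x|\le\alpha/(1-\tau)$.

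Let $|x|<1-\tau$. The free segment through $x$ either lies in $C$ or reaches $\partial C$. In the second case, for large $M$, its part in $C$ has length at least $\tau/2$. In both cases $\min\{g_K,1\}$ is at most $2/\tau$ times the length of $(x+\R v)\cap(C\setminus K)$. The mean of this length over $v$ is
$$
\const\int_{C\setminus K}|x-y|^{1-d}\,dV(y)=O(\nu^{1/d})=o(1).
$$
Since $\tau$ is arbitrary, $\Psi(C,T_0)-\Psi(K,T_0)\le(\alpha+o(1))\nu$. Thus $\Psi(K)\ge1-o(\eps)$, and \eqref{bad} gives
\begin{equation}\label{small}
\delta=o(\eps).
\end{equation}

{\it Step 4. The optimal fields.} By \eqref{hull}, $\Psi(K,T_p)$ converges to $\int T_p(\xi)\cdot\xi\,d\sigma$ uniformly in $p$. This limit is continuous in $p$, tends to $0$ as $c\to\infty$, and is at most $1$. It equals $1$ only if $T_p(\xi)=\xi$ on $\Sph$. In that case each $\xi$ is the maximizer defining $D_p(\xi)$, so $\nabla p\equiv0$ and $p=0$. Hence the optimal parameters tend to $0$, and they are interior points of maximum.

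Let $p$ be optimal, and let $\partial_b$ denote differentiation in $p$ along a harmonic $b$ of degree between $1$ and $N$. On $\partial C$ we have $|T_p|=1$, so $T_p\cdot\partial_bT_p=0$. By \eqref{hull},
$$
0=\Psi(K,\partial_bT_p)=\int_{\partial C}(n-T_p)\cdot\partial_bT_p\,dS+O(\nu).
$$
By Lemma \ref{l1}(c), on $\partial C$ we have
$$
\partial_bT_p=-\nabla b+o(1),\qquad n-T_p=\nabla p-\nabla w+o(|p|+|\nabla w|).
$$
Therefore $\int\nabla(p-w)\cdot\nabla b\,d\sigma=O(\nu)+o(|p|+\eps)$. If $P$ is the orthogonal projection onto the harmonics of degrees $1,\dots,N$, it follows that
$$
p=Pw+O(\nu)+o(\eps),\qquad\text{and in particular}\quad|p|=O(\eps).
$$
In the same way, since $T_p\cdot X_p=0$ and $X_p=O(|p|)$ on $\partial C$,
$$
\Psi(K,X_p)=\int_{\partial C}(n-T_p)\cdot X_p\,dS+O(\nu)=O(\nu)+o(\eps).
$$
Finally, Lemma \ref{l1}(c) gives $\dv T_p=(d-1)e^{-w}-\Delta p+o(\eps)$ on $\partial C$.

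Substitute these estimates and \eqref{small} into \eqref{EL}, and use $1-e^{-w}\le w$. We find that all contacts satisfy $H_0\le H_*(x_0)$, where
\begin{equation}\label{Hstar}
H_*=1+kA+\zeta,\qquad A=w+\frac{\Delta Pw}{d-1},
\end{equation}
and $\zeta=O(\nu)+o(\eps)$ is a constant. Note that $A\to0$ uniformly, $\|A\|_{L^1}=O(\eps)$, and $\int A\,d\sigma=\bar w$.
\vspace{2mm}

{\it Step 5. The inequality $H\le H_*$ is almost an equality.} By \eqref{Hstar} and \eqref{lin},
$$
\int_{\partial C}H_*^{d-1}\,dS=1+O(\nu)+o(\eps).
$$
By \eqref{Gauss}, $\int_\Gamma H^{d-1}dS\ge1$. Subtracting, we get
$$
\int_{\partial C\setminus\Gamma}H_*^{d-1}\,dS+\int_\Gamma\big(H_*^{d-1}-H^{d-1}\big)\,dS\ \le\ O(\nu)+o(\eps).
$$
Both integrands are nonnegative, $H_*\to1$ uniformly, and $H\ge0$ is bounded. Consequently
\begin{equation}\label{almost}
S(\partial C\setminus\Gamma)+\int_{\partial C}|H-H_*|\,dS=O(\nu)+o(\eps).
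\end{equation}

A line that crosses $C$ and misses $K$ has both ends of its chord outside $\Gamma$. Each point of $\partial C$ is touched from inside by a ball of radius $\rho_0$, so $\cos\theta_x,\cos\theta_y\le|x-y|/(2\rho_0)$ in \eqref{ig3}. The kernel in \eqref{ig3} is thus $O(|x-y|^{3-d})$, and it is uniformly integrable in $y$. It follows that
$$
s(C)-s(K)=o\big(S(\partial C\setminus\Gamma)\big)=o(\eps).
$$
With \eqref{small} this gives $s(C)=1+o(\eps)$. By \eqref{lin},
\begin{equation}\label{nu}
\nu=o(\eps),\qquad\bar w=o(\eps).
\end{equation}

{\it Step 6. The linearized equation.} Almost everywhere on $\partial C$,
$$
(d-1)\,He^w\sqrt{1+|\nabla w|^2}=d-1-\Delta w+\frac{\nabla^2w(\nabla w,\nabla w)}{1+|\nabla w|^2}.
$$
As $\nabla^2w$ is bounded, this means that $1-\Delta w/(d-1)=He^w+O(|\nabla w|^2)$. By \eqref{Hstar}--\eqref{nu},
\begin{equation}\label{eq}
\Big\|-\frac{\Delta w}{d-1}-w-k\Big(w+\frac{\Delta Pw}{d-1}\Big)\Big\|_{L^1}=o(\eps).
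\end{equation}
In particular, $w/\eps$ and $\Delta w/\eps$ are bounded in $L^1(\Sph)$. The gradient of Green's function on the sphere is integrable, so the functions $w/\eps$ are precompact in $W^{1,1}(\Sph)$. Along a subsequence, $k\to k_0\in[0,\kappa]$ and $w/\eps\to w_0$, where $\|w_0\|_{W^{1,1}}=1$.

By \eqref{nu} and \eqref{lin}, the components of $w_0$ of degrees $0$ and $1$ vanish. The limit of the operator in \eqref{eq} annihilates $w_0$. It multiplies the component of degree $l$ by
$$
(1+k_0)(\Lambda_l-1)\quad\text{if }2\le l\le N,\qquad\qquad\Lambda_l-1-k_0\quad\text{if }l>N.
$$
All these numbers are positive. Hence $w_0=0$, a contradiction.
\end{proof}

\section{Application to the problem of least resistance}\label{sec6}

{\bf 6.1.} \ Theorem \ref{t2}(a) follows from Lemma \ref{l2} and Theorem \ref{t3} with $\kappa=2/\eta$:
$$
\lambda^{-2}q(B)\ \ge\ 2\Psi(B)-1-\delta\ \ge\ 1-(1+\eta)\delta-2M\delta^2.
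$$
To see that the coefficient of $\delta$ is sharp, we place a tiny shallow cone just above the ball, with its flat side outwards. The cone catches some particles that would have passed by, and its underside sends almost all of them onto the ball.

\begin{proof}[Proof of Theorem \ref{t2}(b)]
Fix $e\in\Sph$ and a small angle $\vartheta>0$. Let $Z$ be the cone whose base is the unit ball of $e^\perp$ and whose apex is $-\sqrt\vartheta\,e$. Put $z=e/\cos\vartheta$ and
$$
B_t=\BB\cup(z+tZ),\qquad t\to0.
$$
From $z$ the ball is seen in the directions $U=\{u:u\cdot e<-\sin\vartheta\}$. The lines through $z$ that miss the ball have directions in $W=\{u:|u\cdot e|<\sin\vartheta\}$. For $u\in U$, let $\xi(u)$ be the first point of $\BB$ on the ray $z+\R_+u$. The distances from $z$ to the two points of $\Sph$ on this ray have the product $\tan^2\vartheta$ and the mean $|z|\,|u\cdot e|$. Since $e$ is the point of $\BB$ nearest to $z$,
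\begin{equation}\label{xi}
|\xi(u)-e|\le|\xi(u)-z|\le\frac{\tan^2\vartheta}{|u\cdot e|}=O(\vartheta).
\end{equation}
Put $I(u)=\lambda\xi(u)$ on $U$ and $I(u)=u$ elsewhere. Define
$$
J(n)=\int I\,dL_n,\qquad m_Z=\int_{\partial Z}L_n\,dS.
$$
The density of $m_Z$ with respect to $\sigma$ at $u$ is proportional to the area of the projection of $Z$ along $u$. It is even, at least $\const\sqrt\vartheta$, and at most $\const\,(|u\cdot e|+\sqrt\vartheta)$. By \eqref{ig1},
\begin{equation}\label{st}
s(B_t)=1+t^{d-1}m_Z(W)+o(t^{d-1}),\qquad m_Z(W)\ge\const\,\vartheta^{3/2}.
\end{equation}

Now use \eqref{phi}. Let $\mathcal I_0$ be the set of rays going from $\Sph$ to the cone. On $\Sph$,
$$
\phi(x)=\lambda x+\int1_{\mathcal I_0}\big(\phi(y)-u\big)\,dL_x(u)=\lambda x+O(t^{d-1}).
$$
The cone is convex, so on its boundary $\phi=J(n)+o(1)$. The contribution of $\Sph$ to $q(B_t)$ is
$$
\int_\Sph\lambda x\cdot\phi\,dS-\int_{\mathcal I_0}u\cdot\phi(x)\,dm
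=\lambda^2+\int_{\mathcal I_0}\Big(\lambda x\cdot\big(\phi(y)-u\big)-u\cdot\phi(x)\Big)dm.
$$
After reversing the rays, the last integral becomes $t^{d-1}\int_{\partial Z}\int_U(I\cdot J+2u\cdot I)\,dL_n\,dS+o(t^{d-1})$. The contribution of the cone is $t^{d-1}\int_{\partial Z}\int_{\Sph\setminus U}I\cdot J\,dL_n\,dS+o(t^{d-1})$. Adding them, we get $q(B_t)=\lambda^2+t^{d-1}q_1+o(t^{d-1})$, where
$$
q_1=\int_{\partial Z}|J|^2\,dS+2\int_Uu\cdot I\,dm_Z=\int_{\partial Z}|J-\lambda e|^2\,dS+\int f\,dm_Z,
$$
$$
f(u)=2\lambda\,e\cdot I(u)-\lambda^2+2\cdot1_U(u)\,u\cdot I(u).
$$

On the base of the cone $J=\lambda e$. On the lateral surface $|n+e|\le\sqrt\vartheta$, so every direction $u\notin U$ satisfies $u\cdot n\le2\sqrt\vartheta$. These directions have $L_n$-measure $O(\vartheta)$, and \eqref{xi} gives $J-\lambda e=O(\vartheta)$. So the first integral in $q_1$ is $O(\vartheta^2)$.

In the second integral only the even part of $f$ matters. On $W$ it equals $-\lambda^2$. For $u\in U$,
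$$
f(u)+f(-u)=2\lambda^2(e\cdot\xi-1)+2\lambda\,u\cdot(\xi-e)\le2\lambda|\xi-e|.
$$
By \eqref{xi}, the integral of $|\xi-e|$ over $U$ with respect to $m_Z$ is
$$
O(\vartheta^2)\int_U\Big(1+\frac{\sqrt\vartheta}{|u\cdot e|}\Big)d\sigma=O(\vartheta^2).
$$
Using \eqref{st}, we conclude that
$$
q_1\le-\lambda^2m_Z(W)+O(\vartheta^2)\le-\lambda^2\big(1-O(\sqrt\vartheta)\big)\,m_Z(W).
$$
Dilating $B_t$ to unit volume changes $s$ and $q$ by $O(t^d)$. It remains to choose first $\vartheta$ and then $t$ small enough.
\end{proof}

{\bf 6.2.} \ We can now return to problem \eqref{R}.

\begin{proof}[Proof of Theorem \ref{t1}]
Put $\gamma=\beta\lambda^2$, so that $R_\beta(B)-R_\beta(\BB)=\delta+\gamma\,(\lambda^{-2}q(B)-1)$.

(c) Let $\gamma>1$, and choose $\eta$ with $\gamma(1-\eta)>1$. The bodies of Theorem \ref{t2}(b) have smaller resistance than the ball.

(b) Let $\gamma<1$, and choose $\eta$ with $\gamma(1+\eta)<1$. By Theorem \ref{t2}(a) there is $\delta_0>0$ such that $R_\beta(B)>R_\beta(\BB)$ for $0<\delta\le\delta_0$. If $\delta=0$, then $B$ is a ball. For the remaining case $\delta>\delta_0$, note that
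$$
\Psi(B)\ge\frac1d\int_B\dv T_0\,dV\ge1-\const\,V(B\triangle\BB).
$$
Lemma \ref{l2} then gives $R_\beta(B)-R_\beta(\BB)\ge(1-\gamma)\delta_0-\const\,V(B\triangle\BB)$. This is positive if $V(B\triangle\BB)$ is small.

(a) Use Theorem \ref{t2}(a) with $\eta=1$ when $\delta\le1$, and $q\ge0$ when $\delta>1$. In both cases $q\ge\lambda^2(1-(2+M)\delta)$. So the ball is a solution whenever $\gamma\le1/(2+M)$.

Since $R_\beta$ is affine in $\beta$, the values of $\beta$ for which the ball is a solution form an interval $[0,\beta_c]$. We have shown that $\beta_c>0$, and $\beta_c\le\lambda^{-2}$ by (c). For $\beta<\beta_c$, write $R_\beta$ as a convex combination of $s$ and $R_{\beta_c}$. This gives
$$
R_\beta(B)-R_\beta(\BB)\ge(1-\beta/\beta_c)\,\delta(B),
$$
which is positive unless $B$ is a ball.
\end{proof}

\begin{remark}
For connected planar bodies the disc is optimal for every $\beta$. Indeed, let $C=\conv B$; then $s(B)=s(C)$. Each component of $\operatorname{int}C\setminus B$ borders on at most one segment of $\partial C\setminus B$. In \eqref{var} take $\psi=\lambda n$ on $\partial B\cap\partial C$. On the walls of a component take $\lambda$ times the outward normal to its segment, or $0$ if there is no segment. Then $\psi$ has equal values at the ends of almost every gap, and we get $q(B)\ge\lambda^2s(C)$. Thus $R_\beta(B)\ge R_\beta(C)$. In contrast with the elastic case \cite{P04}, hollows in a connected planar body never help.
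\end{remark}

{\bf 6.3.} \ Finally, let $d=3$. Suppose that the gas is Maxwellian with temperature $T_g$, and that the body has the uniform temperature $T_w$.

\begin{corollary}
(a) For any $T_g$ and $T_w$, at all sufficiently high speeds the ball is the only body of least mean drag among all bodies of its volume.

(b) If $T_w<(64/\pi^2)\,T_g$, then at every speed the ball is a local minimizer in the sense of Theorem \ref{t1}(b).

(c) If $T_w>(64/\pi^2)\,T_g$, then at all sufficiently low speeds it is not a local minimizer.
\end{corollary}

\begin{proof}
Choose units in which $F(\xi)$ is proportional to $\exp(-|\xi-u_0e|^2)$, where $u_0$ is the speed of the body. The mean speed in the emitted Maxwellian flux is $c_w=\frac34\sqrt{\pi T_w/T_g}$. By \eqref{beta}, $c_w/\beta$ is the mean value of $\rho=|\xi|$ with respect to the weight
$$
\rho^3\exp(-\rho^2)\int_\Sph(v\cdot e)\exp(2u_0\rho\,v\cdot e)\,d\sigma(v)\,d\rho.
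$$
The inner integral is $\rho$ times an increasing function of $\rho$. Hence this mean is at least its limit as $u_0\to0$, which is $8/(3\sqrt\pi)$. It tends to infinity as $u_0\to\infty$. Thus
$$
\beta\lambda^2\le\frac\pi8\sqrt{T_w/T_g},
$$
with equality in the limit $u_0\to0$, and $\beta\to0$ as $u_0\to\infty$. Now apply Theorem \ref{t1}.
\end{proof}

For $T_w=T_g$ and slow motion, $R_\beta(\BB)$ is Epstein's factor $1+\pi/8$.

\section{Conclusion}For a tumbling body with a diffusely reflecting surface, the assumption of convexity can be removed from the isoperimetric problem when the flight is fast enough. No system of hollows, pores or detached screens then does better than the ball. The ball remains optimal among all bodies close to it in volume distance while $\beta\lambda^2<1$, and one small cone improves it as soon as $\beta\lambda^2>1$. The positive results come from the chain
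$$
\lambda^{-2}q\ \ge\ 2\Psi-s,\qquad\Psi\ \ge\ 1-o(\delta).
$$

The main question left open is whether $\beta_c=\lambda^{-2}$. In particular, we have proved only the local optimality of the ball for Epstein's drag and for the pressure of light. By Theorem \ref{t1}(b) and Lemma \ref{l2}, a body that beats the ball for some $\beta<\lambda^{-2}$ must have its deficit in the interval $\eps_0<\delta<\beta\lambda^2$.

\end{document}
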